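# Information Sampling and Fashion: When Changes in Popularity Make an Alternative Overrated

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who favors the alternatives she rates highly tends to underestimate them. Constant popularity can reduce this bias but cannot reverse it. We show that changing popularity can, even when it follows a fixed cycle that ignores the learner. We study delta-rule learning with a constant weight, logit choice, and light-tailed payoffs, and we allow alternatives to be temporarily unavailable. We derive a ceiling on the expected evaluation that holds even if the environment reacts to every choice the learner makes. A fixed cycle among three alternatives comes arbitrarily close to this ceiling, once rare losses with negligible effect on means and variances are added to the payoffs of the two rivals. For normal payoffs, the ceiling is the familiar formula for underestimation with its sign reversed and the weight of new evidence in the numerator replaced by the weight of old evidence. For three normal alternatives with a common variance and sufficiently sensitive choice, no added losses are needed for overestimation: one cycle makes all three overrated on average over time. With two alternatives, no fixed schedule produces overestimation.

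*Keywords:* Information sampling; Hot stove effect; Popularity; Fashion; Overestimation

## 1. Introduction

Can people come to overrate something merely because fashions change? Research on information sampling suggests that they cannot. A learner who returns to the alternatives she likes keeps testing her optimistic errors and leaves her pessimistic errors untested. The resulting underestimation is known as the hot stove effect (Denrell, 2005, 2007; Denrell & March, 2001). Social exposure can weaken it (Denrell & Le Mens, 2007), and Le Mens, Denrell, Kovács, and Karaman (2019) gave conditions under which popularity raises or lowers long-run evaluations. In their model, popularity is constant, and it determines only how far evaluations fall short of the truth.

Work on adaptive experiments points the same way. For a fixed alternative at a fixed date, monotonicity conditions on sampling imply a negative bias (Nie, Tian, Taylor, & Zou, 2018; Shin, Ramdas, & Rinaldo, 2019). Known routes to overestimation add a further ingredient. The learner may sample less after good experiences (Denrell, 2024). The stopping date or the reported alternative may depend on the data (Shin et al., 2019). Or products of different quality may share one evaluation, which a platform can exploit (Jehiel & Satpathy, 2026).

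In this paper, we show that changing popularity can produce overestimation without any of these ingredients. We take the logit version of the model of Le Mens et al. (2019) and let popularity follow a schedule fixed in advance. The schedule knows nothing about the learner. Her opinions of the *rival* alternatives, however, record which choices she has made. A suitable sequence of fashions uses this record to draw her away from the focal alternative after good experiences and to bring her back after bad ones.

We also determine how large the effect can be. We find a ceiling that no environment can exceed, even one that watches the learner's choices and personalizes her exposure. With two suitable rivals, a fixed cycle approaches it. Finally, we identify two settings in which overestimation remains impossible.

## 2. Model

An individual samples one of $K\ge2$ alternatives in each period $t=1,2,\dots$. We write $A_t$ for her choice and $\hat Q_{k,t}$ for her estimate of Alternative $k$ at the start of the period. Alternative 1 is the focal alternative, and the others are its rivals.

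*Payoffs of the alternatives.* All payoffs are independent. Those of Alternative $k$ are distributed as $Q_k$, with mean $\mu_k$. We assume that $E[e^{\theta Q_k}]<\infty$ for all real $\theta$.

*Quality estimates.* Fix $0<b<1$ and put $\rho=1-b$. If Alternative $k$ is sampled and pays $Q_{k,t}$, then
$$\hat Q_{k,t+1}=\rho\,\hat Q_{k,t}+b\,Q_{k,t}.\tag{1}$$
The other estimates do not change. The focal estimate starts without bias, at $\hat Q_{1,1}=\mu_1$. The rivals' initial estimates are arbitrary constants.

*Sampling rule.* Given a sensitivity $s>0$, Alternative $k$ is sampled with probability
$$\frac{\exp(s\hat Q_{k,t}+\pi_{k,t})}{\sum_j\exp(s\hat Q_{j,t}+\pi_{j,t})}.\tag{2}$$
Here $\pi_{k,t}$ is its popularity. The value $-\infty$ means that it is unavailable. At least one alternative is available in each period.

*Social environment.* A *schedule* is a deterministic sequence of popularity vectors, and a *fashion cycle* is a periodic schedule. A *targeting policy* is more general. It may base popularity on the learner's past choices, on her past payoffs from the rivals, and on independent randomness. It does not observe her payoffs from Alternative 1.

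We measure evaluations and the share of Alternative 1 by
$$\bar Q_k(T)=\frac1T\sum_{t=1}^TE[\hat Q_{k,t}],\qquad w(T)=\frac1T\sum_{t=1}^TP(A_t=1).$$

### 2.1. Theoretical predictions

Let $\tilde\mu(\theta)=E[Q_1e^{\theta Q_1}]/E[e^{\theta Q_1}]$. This function is non-decreasing, with $\tilde\mu(0)=\mu_1$. Define the *ceiling*
$$U=\sum_{i=0}^\infty b\rho^i\,\tilde\mu\big(s(1-\rho^i)\big).\tag{3}$$
It exceeds $\mu_1$ whenever $Q_1$ has positive variance.

**Theorem 1**

(i) *For every $K$ and every targeting policy, $E[\hat Q_{1,t}]\le U$ for all $t$. Moreover, as $T\to\infty$,*
$$\bar Q_1(T)\le\mu_1+(1-w(T))(U-\mu_1)+o(1).$$

(ii) *Let $K\ge3$, $w\in[0,1]$, and $\varepsilon>0$. One can subtract independent rare losses from the payoffs of Alternatives 2 and 3, and choose a fashion cycle, so that for all large $T$,*
$$|w(T)-w|<\varepsilon\qquad\text{and}\qquad\bar Q_1(T)>\mu_1+(1-w)(U-\mu_1)-\varepsilon.$$
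*Each loss has probability below $\varepsilon$ and changes the mean and variance of the payoff by less than $\varepsilon$. The payoffs of Alternative 1 are unchanged.*

**Proof** Appendix, Sections A.1 and A.3.

Thus, for an environment that seeks to inflate an evaluation, two suitable rivals are worth as much as a complete record of the learner's choices.

Equation 3 has a simple interpretation. The best news that choices can convey about an estimate is that the learner has repeatedly chosen the alternative against long odds. Her latest payoff has not yet influenced any of these choices, so its mean is still $\mu_1$. Older payoffs have influenced more of them and are more strongly selected.

Suppose that $Q_1$ is normal with variance $\sigma^2$. For two normal alternatives with this variance and constant popularity, Lemma 1 of Le Mens et al. (2019) gives the long-run evaluation. Written in terms of the long-run share $w$, it is
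$$\mu_1-(1-w)\,\frac{b}{2-b}\,s\sigma^2.\tag{4}$$
Since $\tilde\mu(\theta)=\mu_1+\theta\sigma^2$, the sharp bound in Theorem 1 is
$$\mu_1+(1-w)\,\frac{1-b}{2-b}\,s\sigma^2.\tag{5}$$
When $b<1/2$, the overestimation in Eq. 5 is larger than the underestimation in Eq. 4. As $b\to0$, the hot stove effect vanishes, but the attainable overestimation tends to $(1-w)s\sigma^2/2$. Slow learning protects against the first bias and increases the scope for the second.

The rare losses serve to reach the exact ceiling. In the normal model with sensitive choice, an effect of the same order arises without them.

**Theorem 2** *For each $b\in(0,1)$ there are constants $\gamma(b)>0$ and $C(b)$ with the following property. Suppose there are three alternatives with normal payoffs, arbitrary means, and common variance $\sigma^2$, and that $s\sigma\ge C(b)$. Then there is a fashion cycle under which*
$$\liminf_{T\to\infty}\bar Q_k(T)\ge\mu_k+\gamma(b)\,s\sigma^2\qquad\text{for }k=1,2,3.$$

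**Proof** Appendix, Section A.4.

By Eq. 5, the order $s\sigma^2$ is the best possible. The next result shows that the third alternative is needed, and that some condition on the spread of payoffs is needed too.

**Proposition 1** *Under a schedule, $E[\hat Q_{1,t}]\le\mu_1$ for all $t$ in each of the following cases.*

(i) *The rivals' popularities move together: $\pi_{k,t}=\pi_k+c_t$ for $k\ge2$, with $\pi_k$ finite. This always holds when $K=2$.*

(ii) *For each alternative, the payoffs and the initial estimate lie in an interval of length at most $(1-b)^2/(4s)$.*

**Proof** Appendix, Section A.5.

Part (i) adapts the monotonicity argument of Nie et al. (2018) and Shin et al. (2019). It implies that no scheduled change in an alternative's own popularity can, by itself, make it overrated. Its rivals must rise and fall relative to one another.

## 3. Application to fashion cycles

Five periods suffice to display the mechanism. Take three normal alternatives with mean zero, $\sigma=2$, $b=1/2$, and $s=1$. Suppose the learner initially rates both rivals at $-\Gamma$. The table describes her choices as $\Gamma\to\infty$, with $\lambda(x)=1/(1+e^{-x})$.

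| Period | $(\pi_1,\pi_2,\pi_3)$ | Choice |
|---|---|---|
| 1 | $(0,-\infty,-\infty)$ | Alternative 1, which yields an estimate $X\sim N(0,1)$ |
| 2 | $(0,-\infty,\Gamma)$ | Alternative 1 with probability $\lambda(X)$, otherwise 3 |
| 3 | $(-\infty,\Gamma/4,0)$ | Alternative 3 if she has already tried it, otherwise 2 |
| 4, 5 | $(0,3\Gamma/4,-\infty)$ | Alternative 2 if she has already tried it, otherwise 1 |

The choices in periods 3 to 5 follow because one sample raises a rival's estimate to about $-\Gamma/2$. A learner who likes Alternative 1 in period 2 therefore misses Alternative 3, discovers Alternative 2, and does not come back. A learner who dislikes it discovers Alternative 3, misses Alternative 2, and comes back twice. The final expected estimate tends to
$$\tfrac12E[X\lambda(X)]+\tfrac14E[X(1-\lambda(X))]=\tfrac14E[X\lambda(X)]>0.$$
In every period a higher estimate makes an available alternative more likely to be chosen. Yet a good first experience leads to *fewer* samples overall.

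The proofs extend this example in two ways. They use the hot stove effect itself to create the low opinions of the rivals, so no initial bias is required. They also repeat the test until nearly every learner has passed it. The estimate of Alternative 3 records the outcome of the current test, and the estimate of Alternative 2 records whether any test has been passed.

### 3.1. Empirical illustration

Theorem 1(i) also holds for any Luce rule in which the attractiveness $\alpha(q,\pi)$ of Alternative 1 satisfies $0\le\partial\log\alpha/\partial q\le s$ (see Section A.1). Furthermore, Eq. 3 is a lower Riemann sum for $\int_0^1\tilde\mu(sx)\,dx$, so
$$U\le s^{-1}\log E[e^{sQ_1}].$$
If payoffs lie in an interval of length $r$, the right side is at most $\mu_1+sr^2/8$ (Hoeffding, 1963).

For repeat hotel stays, Le Mens et al. (2019) estimated a sensitivity of $0.047-0.012\pi$ on a satisfaction scale from 1 to 10. Suppose their fitted rule governs every period, payoffs lie on this scale, and standardized popularity stays between 0 and 3.9. Then no targeting policy can make a hotel overrated by more than $0.047\times81/8<0.48$ points in expectation.

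## 4. Implications for attitude polarization

In the account of polarization given by Le Mens et al. (2019), the group that favors an alternative evaluates it about correctly, and the group that avoids it underrates it. With normal payoffs the gap approaches $s\sigma^2b/(2-b)$, which is small for slow learners.

Fashion allows the groups to err in opposite directions. Take a normal focal alternative and the rivals supplied by Theorem 1(ii). Let one group follow the cycle with $w$ near zero. In the other group, let Alternative 1 compete permanently with one far more popular rival. The stationary law in the proof of Lemma 1 below puts the second group's mean evaluation near $\mu_1-s\sigma^2b/(2-b)$. The gap can therefore approach $s\sigma^2/(2-b)$, which exceeds $s\sigma^2/2$ however slowly people learn. Both groups rarely sample the alternative, so its share of choices does not reveal the direction of their errors.

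## 5. Discussion and conclusion

No constant pattern of popularity makes an alternative overrated in this model, but an alternation of patterns can. In this respect the result resembles Parrondo's paradox, in which alternating between losing games produces a gain (Harmer & Abbott, 1999). Here the reason is that the learner's other beliefs store her history. An environment that treats everyone alike can thereby act as if it targeted individuals.

These results describe what is possible, and they do not show that observed fashions have effects of this size. The cycles constructed here are very long and involve extreme swings, including periods of unavailability.¹ The constant in Theorem 2 is small and has not been optimized. The exact maximum for three normal alternatives with a common variance remains open.

## Note

1. Over a finite horizon, dominated convergence allows $-\infty$ to be replaced by a sufficiently negative number. With the rivals of Theorem 1(ii), finite popularities thus suffice to obtain $E[\hat Q_{1,t}]>U-\varepsilon$ at some fixed date.

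## Appendix. Details of the proofs

Multiplying payoffs and estimates by $s$, we may assume that $s=1$. We draw payoffs in advance and write $X_k(n)$ for the estimate of Alternative $k$ after $n$ samples of it. Let $P_k$ be the Markov operator that updates coordinate $k$ by Eq. 1. To *tilt* a law by a positive function means to multiply by that function and normalize.

### A.1. Proof of Theorem 1(i)

We use the inequality of Harris (1960): if $f$ is coordinatewise non-decreasing and $\Psi$ is coordinatewise non-increasing in finitely many independent real variables, then $E[f\Psi]\le E[f]E[\Psi]$ whenever these expectations exist.

Condition on the policy's randomness and on all the rivals' payoffs. Fix a possible history of choices before period $t$, in which Alternative 1 is sampled $n$ times. Along this history, the popularities and the rivals' estimates are determined. By Eq. 2, the probability of the history, as a function of the focal payoffs $x_1,\dots,x_n$, has the form
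$$\exp\Big(\sum_{j=0}^{n-1}X_1(j)\Big)\,\Psi(x_1,\dots,x_n).$$
Here $\Psi$ is a constant divided by the product of the denominators, so it is non-increasing. For the rules in Section 3.1, $\Psi$ also contains the factors $\alpha(q,\pi)e^{-q}$, which are non-increasing as well.

The coefficient of $x_{n-i}$ in the exponent is $b(1+\rho+\dots+\rho^{i-1})=1-\rho^i$. Tilting by the exponential thus leaves the payoffs independent and gives $x_{n-i}$ the mean $\tilde\mu(1-\rho^i)$. Harris's inequality under the tilted law yields
$$E[\hat Q_{1,t}\mid\text{history}]\le\rho^n\mu_1+\sum_{i<n}b\rho^i\tilde\mu(1-\rho^i)\le U.\tag{6}$$
This proves the first claim.

The estimate does not change when $A_t\ne1$. Hence Eq. 6, applied at $t+1$, gives $E[\hat Q_{1,t};A_t\ne1]\le U\,P(A_t\ne1)$. For the remaining periods, summing Eq. 1 gives
$$\sum_{t\le T}E[\hat Q_{1,t}-\mu_1;A_t=1]=\frac{\mu_1-E[\hat Q_{1,T+1}]}{b}=O(\log T).$$
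The last bound holds because $|\hat Q_{1,T+1}|\le\max(|\mu_1|,|x_1|,\dots,|x_T|)$ and $E[e^{|Q_1|}]<\infty$. Adding the two contributions and dividing by $T$ completes the proof. ∎

### A.2. Three lemmas

In Sections A.2 to A.4, only Alternatives 1, 2, and 3 are ever available. Let $g_k$ be the law of $\sum_{i\ge0}b\rho^iQ_k^{(i)}$, where the $Q_k^{(i)}$ are independent payoffs. If $X_k(0)$ has law $g_k$, the sequence $X_k(n)$ is stationary. Put $G=g_1\otimes g_2\otimes g_3$, and let $G^j$ be $G$ tilted by $e^{-q_j}$.

An *episode* is a finite schedule. A period is *forced* if only one alternative is available. The first lemma uses the hot stove effect to lower one estimate.

**Lemma 1** *Let $i\ne j$, and let $\phi$ be measurable with $|\phi(q)|\le Ce^{C\|q\|}$ for some $C$. If $\int\phi\,dG^j>u$, then some episode using only Alternatives $i$ and $j$, started from $G$, ends with $E[\phi(\hat Q)]>u$.*

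**Proof** Integrate $\phi$ over the third coordinate, which stays fixed and independent, and drop that coordinate. Hold $\pi_i=a$ and $\pi_j=0$. The transition operator is $P=p_iP_i+p_jP_j$, where $p_i,p_j$ are the choice probabilities. Let
$$\nu\propto(e^{-q_j}+e^{-a-q_i})\,G.$$
Then $p_i\nu\propto e^{-q_j}G$ is preserved by $P_i$, and $p_j\nu\propto e^{-q_i}G$ is preserved by $P_j$. So $\nu$ is stationary. This is the known stationary law behind Eq. 4.

Ergodicity follows by a standard argument from random environments (Kozlov, 1985). Suppose $P1_A=1_A$ almost everywhere. Since $p_i,p_j>0$, we have $P_i1_A=P_j1_A=1_A$ almost everywhere, and hence $1_A=P_i^nP_j^n1_A$. Now $P_i^nP_j^nf\to\int f\,dG$ in $L^1(G)$ for bounded Lipschitz $f$ by Eq. 1, and for all integrable $f$ by approximation. Thus $G(A)\in\{0,1\}$.

Both $\phi$ and $dG/d\nu$ belong to $L^2(\nu)$. The mean ergodic theorem therefore gives $T^{-1}\sum_{t<T}\int P^t\phi\,dG\to\int\phi\,d\nu$. The limit tends to $\int\phi\,dG^j$ as $a\to\infty$. For large $a$, some term of the sum must exceed $u$. ∎

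The second lemma shows that a schedule can carry out rejection sampling. A *trial* is an episode in which Alternative 2 is unavailable. Let $(X,Z)$ be the final estimates of Alternatives 1 and 3 when the trial starts from $g_1\otimes g_3$. For real $y$, *accept* the trial with probability $\lambda(y-Z)$. The probability of acceptance and the mean of $X$ given acceptance are
$$p(y)=E[\lambda(y-Z)],\qquad h(y)=E[X\lambda(y-Z)]/p(y).$$
Suppose independent trials are run until one is accepted or $R$ have been run. The last value of $X$ has mean
$$h_R(y)=\big(1-(1-p(y))^{R-1}\big)h(y)+(1-p(y))^{R-1}E[X].\tag{7}$$

**Lemma 2** *Take a trial of length $\ell$, numbers $\Gamma\ge16/b$ and $c\le b\Gamma/2$, and positive integers $R,m$ with $\rho^m\le1/3$. Put $B=b\Gamma/16$ and $N=R(2m+\ell+1)$. Let the initial estimates be independent, with $X_1(0)\sim g_1$, $X_3(0)\sim g_3$, and $X_2(0)=Y-\Gamma$ for a random variable $Y$. Suppose that $E[|W|;|W|>B]\le\delta$ whenever $W$ has law $g_1$, has law $g_3$, is standard Gumbel, or equals $X_2(n)+\rho^n\Gamma$ for some $n\ge0$. Then there is an episode whose final focal estimate satisfies*
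$$\big|E[\hat Q_1]-E[h_R(Y-c)]\big|\le22N(\delta+B^2\rho^m).$$

**Proof** Represent Eq. 2 as the choice of the highest *score*, which is the sum of the estimate, the popularity, and an independent standard Gumbel variable. Shift the trial's popularities so that $\max(\pi_1,\pi_3)=0$ in each period.

The episode consists of $R$ identical rounds. In the first $2m+\ell$ periods of a round, $\pi_2=(1-b/2)\Gamma$. Meanwhile $(\pi_1,\pi_3)$ equals $(0,-\infty)$ for $m$ periods, equals $(-\infty,0)$ for $m$ periods, and then follows the trial. The last period, the *verdict*, has popularities $(-\infty,\Gamma-c,0)$.

Give each round its own payoff sequences for Alternatives 1 and 3. Using the same payoffs and Gumbel variables, define $R$ *ideal* rounds. Each starts from a fresh draw from $g_1\otimes g_3$ and ignores Alternative 2 until the verdict, where its estimate is $Y-\Gamma$. Given $Y$, the ideal rounds are independent, and the verdict selects Alternative 2 with probability $\lambda(Y-c-Z)$. Let $X^*$ be the focal estimate at the first such verdict, or in round $R$ if there is none. Then $E[X^*]=E[h_R(Y-c)]$.

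Let $\mathcal G$ be the event on which both of the following hold.

* The following variables lie in $[-B,B]$: all the Gumbel variables, the initial estimates of Alternatives 1 and 3, their ideal values after $0,\dots,m+\ell$ samples in each round, and $X_2(n)+\rho^n\Gamma$ for $n\le N$.
* No ideal choice is decided by a margin of $6B\rho^m$ or less.

The first condition involves at most $9N$ variables. Each ideal choice compares at most two alternatives, and a difference of two Gumbel variables has density at most $1/4$. Hence
$$P(\mathcal G^c)\le9N\delta/B+3NB\rho^m.$$

On $\mathcal G$, real and ideal choices agree up to and including the first verdict that selects Alternative 2. We check this by induction over periods. While the choices agree, the real estimates of Alternatives 1 and 3 start each round within $3B$ of the ideal ones. They thus stay in $[-4B,4B]$, and the higher of their two scores lies in $[-5B,5B]$. Outside verdicts, the unsampled Alternative 2 scores at most $-b\Gamma/2+2B=-6B$, so it is not chosen. After the first $2m$ periods of the round, each discrepancy is at most $3B\rho^m\le B$. The margin condition then makes the choices agree, and the real estimates end the round in $[-2B,2B]$, as the induction requires.

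Once Alternative 2 has been sampled, its score in every period is at least $-\rho\Gamma+(1-b/2)\Gamma-2B=6B$. It is then always chosen, and the focal estimate stays fixed. Thus $|\hat Q_1-X^*|\le3B\rho^m$ on $\mathcal G$.

Finally, the focal payoffs, listed in the order received and extended by fresh draws, are independent and identically distributed. So $\hat Q_1$, like $X^*$, is one of at most $N+1$ variables with law $g_1$. On $\mathcal G^c$, each contributes at most $B\,P(\mathcal G^c)+(N+1)\delta$ in absolute mean. Adding these errors proves the bound. ∎

The third lemma turns episodes into cycles. A *reset* consists of $m$ forced samples of each alternative.

**Lemma 3** *Fix finitely many episodes and $\varepsilon>0$. Form a cycle in which each episode is preceded by a reset and followed by a finite string of forced periods. There are $m$ and $C$, independent of the strings, such that in all sufficiently late repetitions $E|\hat Q_{k,t}|\le C$, and each episode ends with mean estimates within $\varepsilon$ of those it produces from $G$.*

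**Proof** Let $c=\max_kE|Q_k|$, and let $\ell$ be the greatest episode length. Any period increases $e=\max_kE|\hat Q_k|$ by at most $c$, and a forced period leaves it at most $\max(e,c)$. Its values at the starts of successive resets therefore satisfy $e'\le\rho^me+(\ell+1)c$. It follows that eventually $e\le C=(\ell+1)c/b+1$ in every period.

Couple a reset with one started from $G$ that uses the same payoffs. At the end, the expected $\ell^1$ distance between the two is at most $3\rho^m(C+c)$. The mean final estimates of an episode are continuous functions of its starting point, with at most linear growth. Their integrals are thus continuous in the Wasserstein-1 distance, and a large $m$ suffices. ∎

### A.3. Proof of Theorem 1(ii)

For $k=2,3$, subtract $\Gamma_k/b$ from each payoff independently with probability
$$\eta_k=\exp\big(-(k-1-b/2)\Gamma_k\big).$$
This probability and the changes in mean and variance all vanish as $\Gamma_k\to\infty$. From now on $g_k$ refers to the modified payoffs. It is the law of $X^0-\Gamma_k\sum_i\rho^iI_i$, where $X^0$ has the unmodified law and the $I_i$ are the loss indicators.

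Tilt $g_k$ by $e^{-(k-1)q_k}$. The components remain independent. The odds of $I_0=1$ become at least $e^{b\Gamma_k/2}$, and for $i\ge1$ the odds of $I_i=1$ are at most $e^{-b\Gamma_k/2}/(1-\eta_k)$. Under this tilt, therefore,
$$q_k+\Gamma_k=V_k+\Delta_k,\qquad E|\Delta_k|=O(\Gamma_ke^{-b\Gamma_k/2}).\tag{8}$$
Here $V_k$ is the tilted $X^0$. Its law has all exponential moments and does not depend on $\Gamma_k$.

Fix $u<U$.

*Step 1: a trial with $E[(X-u)e^{-Z}]>0$.* Let $X_1$ be stationary and put $S_n=\sum_{j=0}^{n-1}X_1(j)$. Consider the payoff with weight $b\rho^i$ in $X_1(n)$. Its coefficient in $S_n$ is $1-\rho^i$ if $i\le n$, and lies in $[0,1]$ otherwise. Hence $E[X_1(n)e^{S_n}]/E[e^{S_n}]\to U$. Fix $n$ for which this ratio exceeds $u$. Since $e^a\lambda(x-a)$ increases to $e^x$ as $a\to\infty$, dominated convergence lets us fix $a$ such that
$$J=E\Big[(X_1(n)-u)\prod_{j=0}^{n-1}\lambda(X_1(j)-V_3-a)\Big]>0,$$
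where $V_3$ is independent of $X_1$.

The *test* consists of $n$ periods with popularities $(-\Gamma_3-a,-\infty,0)$. Let $\phi(q)$ be the mean of $(\hat Q_1-u)e^{-\hat Q_3}$ after the test, started from $q$. We split $\int e^{-q_3}\phi\,dG$ according to the choices made, and let $\Gamma_3\to\infty$.

By Eq. 8, the history in which Alternative 1 is chosen all $n$ times contributes $E[e^{-2X_3(0)}](J+o(1))$. This tends to infinity, because $\eta_3e^{2\Gamma_3}=e^{b\Gamma_3/2}$.

The other histories contribute, in absolute value, at most
$$E\Big[\max_{j\le n}|X_1(j)-u|\Big]\sum_{j=1}^nE\big[e^{-X_3(0)-X_3(j)}\big].$$
In $-X_3(0)-X_3(j)$, the loss indicators have coefficients $\Gamma_3c_i$ with $0\le c_i\le1+\rho$ and $\sum_ic_i=2/b$. They multiply the expectation by
$$\prod_i\big(1+\eta_3(e^{\Gamma_3c_i}-1)\big)\le\exp\big((2/b)\Gamma_3e^{-b\Gamma_3/2}\big).$$
So these contributions stay bounded.

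Fix $\Gamma_3$ so large that $\int\phi\,dG^3>0$ and the loss meets the requirements of the theorem. Lemma 1, with $(i,j)=(1,3)$, gives an episode that, followed by the test, is the desired trial.

*Step 2: an episode that ends with $E[\hat Q_1]>u$.* For this trial, $h$ is continuous. It tends to $E[X]$ at $+\infty$ and to $E[Xe^{-Z}]/E[e^{-Z}]>u$ at $-\infty$. In particular, it is bounded. Choose $c$, and then $R$, so that $E[h_R(V_2-c)]>u$.

Apply Lemma 2 from the initial law $G^2$, with $\Gamma=\Gamma_2\to\infty$ and $m=\lceil\Gamma\rceil$. Then $N=O(\Gamma)$. By Eq. 8, $X_2(n)+\rho^n\Gamma=W'+W''$, where $W'$ is a convex combination of $V_2$ and unmodified payoffs, and $E|W''|=O(\Gamma e^{-b\Gamma/2})$ uniformly in $n$. By convexity, $E[e^{|W'|}]$ is uniformly bounded. Since
$$E\big[|W'+W''|;|W'+W''|>B\big]\le2E\big[|W'|;|W'|>B/2\big]+2E|W''|,$$
we can take $\delta$ exponentially small in $\Gamma$. The error in Lemma 2 therefore vanishes.

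Also, $Y$ converges in law to $V_2$, and $h_R$ is bounded and continuous. For large $\Gamma_2$, the episode thus ends with $E[\hat Q_1]>u$ when started from $G^2$. Apply Lemma 1 with $(i,j)=(1,2)$, taking for $\phi$ the mean final focal estimate of this episode. We obtain a longer episode that ends with $E[\hat Q_1]>u$ when started from $G$.

*Step 3: the cycle.* Apply Lemma 3 to this episode, with a small tolerance. Follow the episode by $\lfloor(1-w)L\rfloor$ forced samples of Alternative 2 and then $\lfloor wL\rfloor$ of Alternative 1. In late repetitions, the mean focal estimate exceeds $u$ throughout the first string and converges geometrically to $\mu_1$ in the second. The reset and the episode have fixed length and bounded mean estimates. As $L\to\infty$, the long-run share is therefore $w+o(1)$, and the long-run evaluation is at least $(1-w)u+w\mu_1-o(1)$. Taking $u$ close to $U$ completes the proof. ∎

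### A.4. Proof of Theorem 2

Absorb the means into the popularities, so that $\mu_k=0$. Each $g_k$ is $N(0,v)$, where $v=s^2\sigma^2b/(2-b)$ in terms of the original parameters. The stationary sequences have $\operatorname{Cov}(X_k(i),X_k(j))=\rho^{|i-j|}v$. We hold $b$ fixed and let $v\to\infty$. Set
$$d=\frac b{32},\quad a=\frac{bd}{20},\quad\beta=\frac{b^2d^2}{128}>3a^2,\quad D=dv,\quad M=av,\quad n=\lceil e^{a^2v}\rceil.$$

The trial has $n$ periods with $(\pi_1,\pi_3)=(-(1-b/2)D,0)$, followed by one test period with $(\pi_1,\pi_3)=(-D-M,0)$. Let $x$ and $z$ be the estimates of Alternatives 1 and 3 just before the test. We accept with probability $\lambda(y-D-Z)$ and write $p=p(y-D)$. The bounds in Steps 1 and 2 are uniform in $|y|\le v^{2/3}$.

Let $\mathcal F$ be the event that $X_1(0),\dots,X_1(n)$ and the Gumbel differences of the first $n$ periods all have absolute value below $bD/8$. Then $P(\mathcal F^c)\le4(n+1)e^{-\beta v}$. On $\mathcal F$, during these periods, Alternative 3 is chosen whenever its estimate exceeds $z_0=-(1-3b/4)D$. Alternative 1 is chosen whenever that estimate is at most $-D$.

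*Step 1: the probability of acceptance.* For $1\le j\le n$, let $\mathcal E_j$ be the event that $X_3(j)\in[-D-1,-D]$ and $X_3(i)>z_0$ for all $0\le i<j$. These events are disjoint. Given such a value of $X_3(j)$, each earlier $X_3(i)$ is normal with mean at least $-\rho(D+1)$ and variance at most $v$. For large $v$, it is at most $z_0$ with probability at most $e^{-\beta v}$. Since $ne^{-\beta v}\to0$, we get $P(\mathcal E_j)\ge e^{-d^2v/2-o(v)}$.

The event $\mathcal F\cap\{X_1(n-j)\ge M\}$ is independent of $\mathcal E_j$ and has probability at least $e^{-a^2v/2-o(v)}$. When both occur, $z\le-D$ and $x\ge M$. The test then selects Alternative 1 with probability at least $1/2$, after which acceptance has probability at least $\lambda(y)$. Summing over $j$ gives
$$p\ge\exp\big((a^2-d^2)v/2-o(v)\big).\tag{9}$$

*Step 2: misleading acceptances.* Call an acceptance *misleading* if the test selected Alternative 3, or if it selected Alternative 1 with $x\le M/2$. We use the bound $\lambda(t)\le e^{dt}$.

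In the first case, $Z=\rho z+\xi$ with an independent $\xi\sim N(0,(1-\rho^2)v)$. Let $\mathcal F'$ be the event that $\mathcal F$ holds and $X_3(i)>z_0$ for all $0\le i\le n$. On $\mathcal F'$ we have $z=X_3(n)$, so
$$E[e^{-d\rho z}]\le E[e^{-d\rho X_3(n)}]+\sum_{j=0}^nE\big[e^{-d\rho X_3(j)};(\mathcal F')^c\big].$$
After tilting by $e^{-d\rho X_3(j)}$, each $X_3(i)$ is normal with variance $v$ and mean at least $-\rho D$. The tilted probability of $(\mathcal F')^c$ is thus at most $5(n+1)e^{-\beta v}$. As $n^2e^{-\beta v}\to0$, we obtain $E[e^{-d\rho z}]\le(1+o(1))e^{d^2\rho^2v/2}$. The first case therefore has probability at most
$$E\big[e^{d(y-D-\rho z-\xi)}\big]\le e^{-d^2v/2+o(v)}.$$

The second case has probability at most
$$E[\lambda(-M/2-D-z)]\le e^{-dM/2-dD}\sum_{j=0}^nE[e^{-dX_3(j)}]=(n+1)e^{-dav/2-d^2v/2}.$$
This is also at most $e^{-d^2v/2+o(v)}$, because $a\le d/2$. By Eq. 9, the total probability $p'$ of a misleading acceptance satisfies $p'/p\le e^{-a^2v/2+o(v)}$.

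On any other acceptance, $X$ equals $\rho x>\rho M/2$ plus an independent term of mean zero. Moreover, $X$ is always one of $X_1(0),\dots,X_1(n+1)$, so $E[|X|;|X|>v]\le(n+2)e^{-v/2+o(v)}=o(p)$. Consequently,
$$h(y-D)\ge\frac{(p-p')\rho M/2-vp'-o(p)}{p}=\frac{\rho M}2-o(1).$$

*Step 3: the cycle.* Put $R=\lceil e^{d^2v/2}\rceil$. By Eq. 9, $Rp$ grows exponentially. Equation 7 then gives $h_R(y-D)\ge\rho M/2-o(1)$ for $|y|\le v^{2/3}$. For every $y$, the outcome of the repeated trials is one of $R(n+2)$ variables with law $N(0,v)$, so $|h_R(y-D)|\le v+o(1)$.

Under $G^2$, we have $X_2(0)=Y-v$ with $Y\sim N(0,v)$, and each $X_2(j)+\rho^jv$ is $N(0,v)$. Since $P(|Y|>v^{2/3})\le2e^{-v^{1/3}/2}$, it follows that $E[h_R(Y-D)]\ge\rho M/2-o(1)$.

Apply Lemma 2 with $\Gamma=v$, $c=D$, and $m=\lceil v\rceil$. Here $B=2D$, so we may take $\delta=e^{-2d^2v+o(v)}$. For large $v$ we also have $N\le e^{d^2v}$ and $\rho^m\le e^{-bv}$. The error is thus $o(1)$. Lemma 1 now gives an episode that starts from $G$ and ends with $E[\hat Q_1]>\rho M/2-1$.

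By symmetry, there is such an episode for each alternative. Join the three by Lemma 3, following each with $L$ forced periods that alternate between the other two alternatives. Each estimate keeps its raised mean during one string, and its mean tends geometrically to zero during the other two. For large $v$, and then large $L$, every long-run average exceeds $\rho M/7$. Dividing by $s$ to restore the original units proves the theorem with
$$\gamma(b)=\frac{(1-b)b^3}{4480(2-b)}.\qquad∎$$

### A.5. Proof of Proposition 1

(i) Given that some rival is sampled, the choice among rivals depends only on their estimates. We can therefore generate the whole sequence of rival choices and payoffs in advance. One uniform variable per period then decides between Alternative 1 and the next entry of that sequence.

Raise the $r$th focal payoff $x_r$, holding everything else fixed. Whenever the two runs have taken equally many focal samples, their rival estimates agree and the raised run has a weakly higher focal estimate. It then samples Alternative 1 whenever the original run does, so it never falls behind. Thus the number $N$ of focal samples before period $t$ is non-decreasing in $x_r$. The event $\{N\ge r\}$ does not depend on $x_r$. In
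$$\hat Q_{1,t}-\mu_1=\sum_{r<t}b\rho^{N-r}1\{N\ge r\}(x_r-\mu_1),$$
the weight on $x_r-\mu_1$ is therefore non-increasing in $x_r$. Each term has non-positive mean.

(ii) Fix $T$. For $q$ in the product of the intervals, let $W_t(q)$ be the mean of $\rho^N$ given $\hat Q_t=q$, where $N$ counts focal samples in periods $t,\dots,T-1$. Put $\Lambda=(\rho^{-2}-1)/b$. We show by backward induction from $W_T=1$ that
$$|\partial_jW_t|\le\Lambda W_t\ \text{ for all }j,\qquad\partial_1W_t\le0.$$

An update moves one coordinate by at most $b\rho^2/4$. It thus changes $\log W_{t+1}$ by at most $(1-\rho^2)/4\le\frac12\log(1/\rho)$. Put $H_1=\rho P_1W_{t+1}$ and $H_k=P_kW_{t+1}$ for $k\ge2$. Then $H_1\le H_k$ and $\rho^2\le H_k/H_j\le\rho^{-2}$ for all $j,k$. With $p_k$ the probabilities in Eq. 2, we have $W_t=\sum_kp_kH_k$ and
$$\partial_jW_t=p_j(H_j-W_t)+\sum_kp_k\,\partial_jH_k.$$
For $j=1$, every term is non-positive. For any $j$, we have $|H_j-W_t|\le b\Lambda H_j$ and $|\partial_jH_j|\le\rho\Lambda H_j$, while $|\partial_jH_k|\le\Lambda H_k$ for $k\ne j$. Since $b+\rho=1$, the induction is complete.

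Finally,
$$E[\hat Q_{1,T}]-\mu_1=b\sum_{t<T}E\big[1\{A_t=1\}(Q_{1,t}-\mu_1)W_{t+1}(\hat Q_{t+1})\big].$$
Given the past and $A_t=1$, the last factor is non-increasing in $Q_{1,t}$. Each term is therefore non-positive. ∎
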